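# A Short Convergence Proof for the ε-Subgradient Projection Algorithm

Claude

*Autonomous unpublished manuscript*

Sreedharan's ε-subgradient projection algorithm minimizes, over a nonempty polyhedron in $\mathbb R^d$, a coercive maximum of finitely many continuously differentiable pseudoconvex functions. His theorem states that the algorithm either stops at a minimizer or produces a sequence all of whose cluster points are minimizers. A short, self-contained proof is given for the same algorithm under the same hypotheses. A trial step of fixed length shows that the tolerance must tend to zero, and the tolerances rejected on the way then certify optimality.

## 1. INTRODUCTION

This note gives a simpler proof of the main theorem of Sreedharan [6, Theorem 7.11]. The hard case in [6] is the one in which the tolerance ε stays bounded away from zero. It is excluded there in four stages:

1. The search directions are bounded.
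2. The step sizes tend to zero.
3. Along a subsequence, consecutive iterates have the same binding constraints.
4. The orthogonality relation of the line search, taken to the limit, is contradictory.

The third stage is imported from [4], and several lemmas on index sets are imported from [5].

None of these stages is needed. If the tolerance is at least ε, each constraint either has slack greater than ε or is respected by the search direction. A step of one fixed length is therefore feasible at every iteration, and comparing the line search with that step gives the contradiction at once. We also do without the optimality theory of [6, Section 5] and without limits of multipliers. A single inner product estimate, Lemma 5.2, justifies both the stopping rule and the passage to the limit.

The ingredients are classical. Almost binding constraints with a shrinking tolerance go back to Zoutendijk [9]; for minimax problems see Dem'yanov and Malozemov [1]. Comparison with a fixed feasible step is familiar from Topkis and Veinott [7] and Zangwill [8]. It also appears in [6, Lemma 7.6], but there the feasible step comes from supposing that the step sizes do not tend to zero, so only that supposition is refuted. Our use of rejected tolerances follows [6, Lemmas 7.3 and 7.4]. The contribution here is to arrange these ideas so that nothing more is required.

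We know of no other published proof of this theorem. The general approach of Polak [3] calls for a decrease estimate that is uniform near each non-optimal point. We need no such estimate, and hence neither the mean value theorem nor uniform continuity of the gradients: descent at one limit point suffices. The recent least norm method of Maleknia and Soleimani-damaneh [2] treats more general objectives on polyhedra, but is a different algorithm. No result from any of these works is assumed below.

## 2. PROBLEM

As in [6], $xy$ is the inner product of $x,y\in\mathbb R^d$ and $|x|$ is the Euclidean norm. Let

$$X=\{x\in\mathbb R^d \mid a_ix\le b_i,\ i=1,\dots,m\}$$

be nonempty. Let $f_1,\dots,f_r$ be differentiable near $X$, with gradients continuous on $X$. Each $f_j$ is assumed *pseudoconvex* on $X$, which in contrapositive form means

$$x,x-h\in X,\quad f_j(x-h)<f_j(x)\quad\Longrightarrow\quad \nabla f_j(x)h>0. \tag{2.1}$$

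Put $f=\max_j f_j$. We assume that $f$ is *coercive* on $X$, that is, $f(x)\to\infty$ as $|x|\to\infty$ in $X$. Problem (P) is to minimize $f$ over $X$. These are the hypotheses of [6], and they are in force throughout.

## 3. NOTATION

For $x\in X$ and $\varepsilon\ge0$ let

$$I_\varepsilon(x)=\{i\mid a_ix\ge b_i-\varepsilon\},\qquad J_\varepsilon(x)=\{j\mid f_j(x)\ge f(x)-\varepsilon\},$$

$$C_\varepsilon(x)=\operatorname{cone}\{a_i\mid i\in I_\varepsilon(x)\},\qquad K_\varepsilon(x)=\operatorname{conv}\{\nabla f_j(x)\mid j\in J_\varepsilon(x)\}.$$

Here cone denotes the set of nonnegative combinations, with $\operatorname{cone}\emptyset=\{0\}$.

Being the sum of a polytope and a finitely generated cone, $K_\varepsilon(x)+C_\varepsilon(x)$ is closed and convex. Let $y_\varepsilon(x)$ be its point of least norm. The point $s=y_\varepsilon(x)$ satisfies $ws\ge|s|^2$ for every $w$ in the set. Taking $w=s+a_i$ and $w=\nabla f_j(x)$ gives

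$$a_is\ge0\quad(i\in I_\varepsilon(x)),\qquad \nabla f_j(x)s\ge|s|^2\quad(j\in J_\varepsilon(x)). \tag{3.1}$$

## 4. ALGORITHM

The following is Algorithm 4.1 of [6], with its steps grouped into three.

**4.1 Algorithm.** Choose $x_0\in X$ and a tolerance $\varepsilon>0$. For $k=0,1,\dots$ do the following, carrying the current value of ε from each iteration to the next.

*Step 1 (stopping rule).* Stop if $y_0(x_k)=0$.

*Step 2 (direction).* While $|y_\varepsilon(x_k)|^2\le\varepsilon$, halve ε. Then put $\varepsilon_k=\varepsilon$ and $s_k=y_{\varepsilon_k}(x_k)$. Thus $|s_k|^2>\varepsilon_k$.

*Step 3 (line search).* Let

$$\bar\alpha_k=\min\left\{\frac{b_i-a_ix_k}{-a_is_k}\ \Big|\ a_is_k<0\right\},\qquad \min\emptyset=\infty.$$

Take for $\alpha_k$ any real $\alpha\in[0,\bar\alpha_k]$ such that $zs_k=0$ for some $z\in K_0(x_k-\alpha s_k)$. If there is none, take $\alpha_k=\bar\alpha_k$. Put $x_{k+1}=x_k-\alpha_ks_k$.

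## 5. OPTIMALITY CONDITIONS

We first record two standard facts about the condition

$$\nabla f_j(x)h>0\qquad\forall j\in J_0(x), \tag{5.1}$$

which is equivalent to $zh>0$ for all $z\in K_0(x)$.

**5.1 LEMMA.** *Let $x\in X$ and $h\in\mathbb R^d$.*

(a) *If (5.1) holds, then $f(x-th)<f(x)$ for all small $t>0$.*

(b) *If $x-h\in X$ and $f(x-h)<f(x)$, then (5.1) holds.*

*Proof.* (a) For small $t>0$ we have $f_j(x-th)<f(x)$, by (5.1) if $j\in J_0(x)$ and by continuity otherwise.

(b) For $j\in J_0(x)$ we have $f_j(x-h)\le f(x-h)<f(x)=f_j(x)$, so (2.1) applies. ∎

**5.2 LEMMA.** *Let $p_n\in X$ and $\eta_n\ge0$. If $p_n\to x$, $\eta_n\to0$ and $y_{\eta_n}(p_n)\to0$, then $x$ solves* (P).

*Proof.* Suppose that $x-h\in X$ and $f(x-h)<f(x)$. Feasibility of $x-h$ and Lemma 5.1(b) give, for some $c>0$,

$$a_ih\ge0\quad(i\in I_0(x)),\qquad \nabla f_j(x)h>c\quad(j\in J_0(x)).$$

By continuity, for large $n$ we have $I_{\eta_n}(p_n)\subset I_0(x)$, $J_{\eta_n}(p_n)\subset J_0(x)$, and $\nabla f_j(p_n)h>c$ for all $j\in J_0(x)$. Then $wh>c$ for every $w\in K_{\eta_n}(p_n)+C_{\eta_n}(p_n)$. In particular $y_{\eta_n}(p_n)h>c$, contrary to $y_{\eta_n}(p_n)\to0$. ∎

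## 6. FEASIBILITY OF THE ALGORITHM

The next lemma shows that each iteration can be completed and that Step 3 is an exact line search (compare [6, Lemmas 6.2 and 6.5]).

**6.1 LEMMA.** *Let $x_k\in X$ and $y_0(x_k)\ne0$. Then Step 2 ends, $\alpha_k$ is finite, $x_{k+1}\in X$, and*

$$f(x_{k+1})\le f(x_k-\alpha s_k)\quad\text{whenever }\alpha\ge0\text{ and }x_k-\alpha s_k\in X. \tag{6.1.1}$$

*Proof.* For small ε we have $I_\varepsilon(x_k)=I_0(x_k)$ and $J_\varepsilon(x_k)=J_0(x_k)$, and so $y_\varepsilon(x_k)=y_0(x_k)\neq0$. Hence Step 2 ends.

Write $p(\alpha)=x_k-\alpha s_k$. The set $A=\{\alpha\ge0\mid p(\alpha)\in X\}$ consists of the real numbers in $[0,\bar\alpha_k]$. For $\alpha\in A$ consider the interval

$$D(\alpha)=\{zs_k\mid z\in K_0(p(\alpha))\}.$$

If $0\in D(\alpha)$, then no multiple $h$ of $s_k$ satisfies (5.1) at $p(\alpha)$. By Lemma 5.1(b), α then minimizes $f\circ p$ on $A$. This settles the case in which Step 3 finds such an α.

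In the remaining case, let β minimize $f\circ p$ on $A$; it exists by coercivity. The interval $D(\beta)$ misses 0, so all its elements have the same sign. If they were negative, then $\beta>0$, because the elements of $D(0)$ are positive by (3.1). By Lemma 5.1(a) with $h=-s_k$, a small decrease of β would lower $f\circ p$, which is impossible. So they are positive, and by Lemma 5.1(a) with $h=s_k$, every small increase of β lowers $f\circ p$. Hence β is the right endpoint of $A$, that is, $\beta=\bar\alpha_k=\alpha_k$. ∎

## 7. CONVERGENCE OF THE ALGORITHM

**7.1 THEOREM** (Sreedharan [6, Theorem 7.11]). *Under the hypotheses of Section 2, either Algorithm 4.1 stops at a solution of* (P), *or it produces an infinite sequence all of whose cluster points solve* (P).

*Proof.* If the algorithm stops at $x_k$, apply Lemma 5.2 with $p_n=x_k$ and $\eta_n=0$.

Suppose it does not stop. By (6.1.1) with $\alpha=0$, the values $f(x_k)$ are nonincreasing, so $(x_k)$ is bounded by coercivity. Thus $f(x_k)$ decreases to a finite limit $v$, and $f=v$ at every cluster point. It suffices to find one cluster point that solves (P).

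We claim that the nonincreasing sequence $(\varepsilon_k)$ tends to 0. Suppose instead that $\varepsilon_k\ge\varepsilon>0$ for all $k$. Put $u_k=s_k/|s_k|$ and choose a subsequence along which $x_k\to x$ and $u_k\to u$. Each $j\in J_0(x)$ lies in $J_{\varepsilon_k}(x_k)$ for large $k$ in the subsequence, and then (3.1) gives $\nabla f_j(x_k)u_k\ge|s_k|>\sqrt\varepsilon$. Hence $\nabla f_j(x)u>0$ for all $j\in J_0(x)$. By Lemma 5.1(a) we can fix $t>0$ such that

$$f(x-tu)<f(x)=v\qquad\text{and}\qquad t|a_i|\le\varepsilon\quad\forall i.$$

The point $x_k-tu_k$ lies in $X$. Indeed, if $i\in I_{\varepsilon_k}(x_k)$ then $a_iu_k\ge0$ by (3.1), and otherwise $b_i-a_ix_k>\varepsilon\ge t|a_i|$. So (6.1.1) gives, along the subsequence,

$$v\le f(x_{k+1})\le f(x_k-tu_k)\longrightarrow f(x-tu)<v.$$

This contradiction proves the claim.

It follows that $\varepsilon_k<\varepsilon_{k-1}$ for infinitely many $k$. For each of these, Step 2 rejected the tolerance $\varepsilon_{k-1}$ at $x_k$, so

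$$|y_{\varepsilon_{k-1}}(x_k)|^2\le\varepsilon_{k-1}\longrightarrow0.$$

These $x_k$ have a convergent subsequence, and its limit solves (P) by Lemma 5.2. ∎

The corollary in [6] follows as well. The function $f_j$ is *strictly pseudoconvex* on $X$ if $\nabla f_j(x)h>0$ whenever $x,x-h\in X$, $h\ne0$ and $f_j(x-h)\le f_j(x)$.

**7.2 COROLLARY** ([6, Corollary 7.12]). *If, in addition, every $f_j$ is strictly pseudoconvex on $X$, then* (P) *has exactly one solution, and the algorithm stops at it or converges to it.*

*Proof.* If $x$ and $x-h$ were distinct solutions, strict pseudoconvexity would give (5.1). Lemma 5.1(a) would then give a smaller value of $f$ on the segment between them. So the solution supplied by Theorem 7.1 is unique. If $(x_k)$ is infinite, it is bounded and has this solution as its only cluster point. ∎

**7.3.** The proof also covers the two variants in [6, Sections 4.2 and 4.3]. Halving was used only to know that the tolerance decreases and that repeated reductions drive it to zero, so any divisors greater than 1 and bounded away from 1 will do. If the tolerance is reset finitely often, apply the theorem from the last reset on.
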